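# Projected solutions of quasiequilibrium problems via Brouwer's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani, Giuli and Latini proved that a quasiequilibrium problem in $\mathbb R^n$ has a projected solution under the following assumptions: the feasible set is nonempty, closed and convex; the constraint map is continuous with nonempty, closed, convex values and bounded range; the bifunction is upper semicontinuous, quasiconvex in the second variable and nonnegative on the diagonal. We give a short proof which applies Brouwer's theorem once, to a weighted mean of finitely many metric projections. It uses no selection theorem and no fixed point theorem for set-valued maps. We also prove their refinement for lower semicontinuous constraint maps, in which an auxiliary fixed point set is closed and the map of feasible improvements is lower semicontinuous with convex values on that set. There an explicit construction takes the place of Michael's selection theorem.

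**Keywords** Quasiequilibrium problem · Projected solution · Metric projection · Brouwer fixed point theorem

## 1 Introduction

Quasivariational inequalities, quasioptimization problems and generalized Nash games can all be written in one format. Given a nonempty set $C\subseteq\mathbb R^n$, a function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and a constraint map $K:C\rightrightarrows\mathbb R^n$, the quasiequilibrium problem reads

$$\text{find } x\in C \text{ s.t. } x\in K(x) \text{ and } f(x,z)\ge 0,\quad \forall z\in K(x).$$

When the values of $K$ are allowed to leave $C$, even the condition $x\in K(x)$ may be impossible to meet. This led Aussel et al. (2016) to the notion of projected solution, which Cotrina and Zúñiga (2019) studied for quasiequilibrium problems with $C$ compact. Castellani et al. (2023) then obtained existence for closed convex sets $C$; their results are Theorems 1 and 2 below. Their proof combines Kakutani's theorem, two applications of Michael's selection theorem, three auxiliary results on set-valued maps and Brouwer's theorem.

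The purpose of this note is to prove the same statements by simpler means. The idea for the main theorem is to replace each test point $z$ by its projection onto the current constraint set. The solution set then becomes an intersection of compact sets, and one application of Brouwer's theorem shows that this intersection is nonempty. For the refined theorem, where these projections need not be continuous, we average the centers of small cubes instead. A comparison with earlier proofs closes the note.

## 2 Preliminaries

Throughout, $\mathbb R^n$ carries the Euclidean norm, and $d(y,A)$ is the distance from $y$ to $A$, with the convention $d(y,\emptyset)=1$. If $A$ is closed, then $d(\cdot,A)$ is continuous and vanishes exactly on $A$.

Let $X\subseteq\mathbb R^n$ and $\Phi:X\rightrightarrows\mathbb R^n$. We write $\operatorname{fix}\Phi=\{x\in X:x\in\Phi(x)\}$. The map $\Phi$ is lower semicontinuous if $\{x:\Phi(x)\cap\Omega\ne\emptyset\}$ is open in $X$ for every open set $\Omega$. If $\Phi$ is lower semicontinuous with nonempty values, $x_k\to x$ and $v\in\Phi(x)$, then there are $v_k\in\Phi(x_k)$ with $v_k\to v$. The map is upper semicontinuous if $\{x:\Phi(x)\subseteq\Omega\}$ is open in $X$ for every open $\Omega$, and continuous if it has both properties. An upper semicontinuous map with closed values has closed graph in $X\times\mathbb R^n$.

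A function is quasiconvex if its value at a convex combination of finitely many points never exceeds the largest of its values at those points.

We rely on three classical facts. The third is needed only for Theorem 2.

- *Projection.* If $D\subseteq\mathbb R^n$ is nonempty, closed and convex, each $z$ has a unique nearest point $p_D(z)$ in $D$, and $p_D$ is continuous (Deutsch 2001, Theorems 3.5 and 5.5).
- *Brouwer's theorem.* A continuous function from a closed ball of $\mathbb R^n$ into itself has a fixed point.
- *Proper separation.* If $D\subseteq\mathbb R^n$ is nonempty and convex and $a\notin D$, there is a unit vector $v$ such that $\langle v,z-a\rangle\ge0$ for all $z\in D$, with strict inequality for some $z\in D$ (Rockafellar 1970, Theorems 11.1 and 11.3).

## 3 Existence of projected solutions

From now on $C$ is nonempty, closed and convex.

**Definition 1** A point $\bar x\in C$ is a projected solution of the quasiequilibrium problem if there is $\bar y\in K(\bar x)$ such that $\bar x=p_C(\bar y)$ and $f(\bar y,z)\ge0$ for all $z\in K(\bar x)$.

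As in Castellani et al. (2023), put $\widehat K(y)=K(p_C(y))$ for $y\in\mathbb R^n$. Then $p_C(\bar y)$ is a projected solution whenever

$$\bar y\in\widehat K(\bar y)\quad\text{and}\quad f(\bar y,z)\ge0,\quad\forall z\in\widehat K(\bar y).\tag{1}$$

Note that $\operatorname{fix}\widehat K\subseteq K(C)$. Since $p_C$ is continuous, $\widehat K$ is lower semicontinuous if $K$ is, and it has closed graph if $K$ does.

**Theorem 1** (Castellani et al. 2023, Theorem 1) *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $K(C)$ be bounded. Suppose that*

(i) *$K$ is continuous and its values are nonempty, closed and convex;*

(ii) *$f(y,y)\ge0$ for every $y\in K(C)$;*

(iii) *$f$ is upper semicontinuous on $K(C)\times\mathbb R^n$;*

(iv) *$f(y,\cdot)$ is quasiconvex for every $y\in K(C)$.*

*Then a projected solution exists.*

**Proof** Let $B$ be a closed ball containing $K(C)$. For $y,z\in\mathbb R^n$ let $s_z(y)$ be the point of $\widehat K(y)$ nearest to $z$.

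Each function $s_z$ is continuous. Indeed, let $y_k\to y$ and let $u$ be a cluster point of the bounded sequence $s_z(y_k)$. Then $u\in\widehat K(y)$, because $\widehat K$ has closed graph. Any $v\in\widehat K(y)$ is a limit of points $v_k\in\widehat K(y_k)$, and $\|z-s_z(y_k)\|\le\|z-v_k\|$ gives $\|z-u\|\le\|z-v\|$. Hence $u=s_z(y)$.

The set $\operatorname{fix}\widehat K\subseteq B$ is closed, so by (iii) the sets

$$A_z=\{y\in\operatorname{fix}\widehat K: f(y,s_z(y))\ge0\},\qquad z\in\mathbb R^n,$$

are compact. A point $\bar y$ common to all of them satisfies (1), because $s_z(\bar y)=z$ for $z\in\widehat K(\bar y)$.

Suppose there is no common point. By compactness $A_{z_1}\cap\dots\cap A_{z_m}=\emptyset$ for some $z_1,\dots,z_m$, and therefore

$$g(y)=\frac{\sum_{i=1}^m d(y,A_{z_i})\,s_{z_i}(y)}{\sum_{i=1}^m d(y,A_{z_i})}$$

is well defined and continuous. By convexity $g(y)\in\widehat K(y)\subseteq B$. Brouwer's theorem gives $y\in B$ with $y=g(y)$, and in particular $y\in\operatorname{fix}\widehat K$. Now $y$ is a convex combination of those points $s_{z_i}(y)$ for which $y\notin A_{z_i}$, and each of them satisfies $f(y,s_{z_i}(y))<0$. By (iv) we get $f(y,y)<0$, contrary to (ii). □

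The following example explains why the test points are projected.

**Example 1** Take $C=[0,1]$, $K(x)=[x/2,1]$ and $f(y,z)=z-y$, so that $\operatorname{fix}\widehat K=[0,1]$. Read literally, (1) asks of each $z$ that either $z\notin\widehat K(y)$ or $f(y,z)\ge0$. For $z=1/4$ the fixed points passing this test form the set $[0,1/4]\cup(1/2,1]$, which is not closed. On the other hand, $s_{1/4}(y)=\max\{1/4,y/2\}$ on $[0,1]$ and $A_{1/4}=[0,1/4]$.

Castellani et al. (2023) also state a version of Theorem 1 under weaker assumptions, in which $K$ is only lower semicontinuous and its values need not be closed. The functions $s_z$ are then no longer available, and we use the next lemma. Its statement is a special case of Theorem 3.1‴ in Michael (1956). We give a direct proof.

**Lemma 1** *Let $X\subseteq\mathbb R^n$ and let $\Phi:X\rightrightarrows\mathbb R^n$ be lower semicontinuous with nonempty convex values and bounded range. Then there is a continuous function $g:X\to\mathbb R^n$ with $g(x)\in\Phi(x)$ for all $x\in X$.*

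**Proof** An interval $(c-r,c+r)$ is the union of $(c-r,c)$, $(c-r/2,c+r/2)$ and $(c,c+r)$. Hence every open cube is the union of $3^n$ open cubes of half its diameter, which we call its children. Start from an open cube $Q_0\supseteq\Phi(X)$ of diameter $\delta$, and let $\mathcal D_k$ be the $k$th generation of its descendants. Cubes reached along different lines of descent are counted separately. The members of $\mathcal D_k$ cover $Q_0$ and have diameter $2^{-k}\delta$.

For each cube $Q$, the set $U_Q=\{x:\Phi(x)\cap Q\neq\emptyset\}$ is open in $X$, and it is the union of the sets $U_P$ over the children $P$ of $Q$. Put $w_Q(x)=d(x,X\setminus U_Q)$. We give mass $m_{Q_0}\equiv1$ to the first cube and share the mass of each $Q$ among its children $P$ by the rule

$$m_P(x)=m_Q(x)\,\frac{w_P(x)}{\sum_{P'\text{ child of }Q}w_{P'}(x)}\quad\text{if }x\in U_Q,\qquad m_P(x)=0\quad\text{otherwise}.$$

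By induction, each $m_Q$ is nonnegative, continuous and positive exactly on $U_Q$, and it is the sum of the masses of the children of $Q$. Continuity of $m_P$ at points outside $U_Q$ follows from $0\le m_P\le m_Q$. In particular, each generation has total mass $1$. Denoting by $c_Q$ the center of $Q$, define

$$g_k(x)=\sum_{Q\in\mathcal D_k}m_Q(x)\,c_Q .$$

Passing from $g_k$ to $g_{k+1}$ only moves mass inside cubes of $\mathcal D_k$, so $\|g_{k+1}(x)-g_k(x)\|\le2^{-k}\delta$. Thus $g_k$ converges uniformly to a continuous function $g$.

Suppose that $g(x)\notin\Phi(x)$ for some $x$. By proper separation there is a unit vector $v$ such that $\ell(z)=\langle v,z-g(x)\rangle$ is nonnegative on $\Phi(x)$ and positive at some $z_0\in\Phi(x)$. Put $\varepsilon=\ell(z_0)/2$ and choose a cube $R\in\mathcal D_j$ containing $z_0$, with $j$ so large that $\ell\ge\varepsilon$ on $R$.

For $k>j$, the descendants of $R$ in $\mathcal D_k$ have total mass $m_R(x)>0$ and their centers lie in $R$. Every other $Q\in\mathcal D_k$ with $m_Q(x)>0$ meets $\Phi(x)$, so $\ell(c_Q)\ge-2^{-k}\delta$. As $\ell$ is affine,

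$$\ell(g_k(x))=\sum_{Q\in\mathcal D_k}m_Q(x)\,\ell(c_Q)\ge\varepsilon\,m_R(x)-2^{-k}\delta .$$

Letting $k\to\infty$ gives $0=\ell(g(x))\ge\varepsilon\,m_R(x)>0$, a contradiction. □

For $y\in\operatorname{fix}\widehat K$, let $G(y)=\{z\in\widehat K(y):f(y,z)<0\}$ be the set of feasible improvements. This is the map $F\cap\widehat K$ of Castellani et al. (2023).

**Theorem 2** (Castellani et al. 2023, Theorem 2) *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $K(C)$ be bounded. Suppose that*

(i-a) *$K$ is lower semicontinuous and its values are nonempty and convex;*

(i-b) *$\operatorname{fix}\widehat K$ is closed;*

(ii-a) *$f(y,y)\ge0$ for every $y\in\operatorname{fix}\widehat K$;*

(iii-a) *$G:\operatorname{fix}\widehat K\rightrightarrows\mathbb R^n$ is lower semicontinuous and convex-valued.*

*Then a projected solution exists.*

**Proof** Let $B$ be a closed ball containing $K(C)$. Define $\Phi:B\rightrightarrows B$ by $\Phi(y)=G(y)$ on $\operatorname{fix}\widehat K$ and $\Phi(y)=\widehat K(y)$ elsewhere. Its values are convex. Since $G(y)\subseteq\widehat K(y)$, for every open set $\Omega$ we have

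$$\{y\in B:\Phi(y)\cap\Omega=\emptyset\}=\{y\in B:\widehat K(y)\cap\Omega=\emptyset\}\cup\{y\in\operatorname{fix}\widehat K:G(y)\cap\Omega=\emptyset\}.$$

Both sets on the right are closed, so $\Phi$ is lower semicontinuous.

If all the values of $\Phi$ were nonempty, Lemma 1 and Brouwer's theorem would give a point $y\in\Phi(y)\subseteq\widehat K(y)$. Then $y\in\operatorname{fix}\widehat K$ and $y\in G(y)$, contrary to (ii-a). Hence $\Phi(\bar y)=\emptyset$ for some $\bar y$. As $\widehat K(\bar y)\ne\emptyset$, this means that $\bar y\in\operatorname{fix}\widehat K$ and $G(\bar y)=\emptyset$, which is (1). □

**Remark 1** Theorem 2 contains the fixed point theorem for a lower semicontinuous self-map $K$, with nonempty convex values, of a nonempty compact convex set. Indeed, if such a map had no fixed point, then (i-b), (ii-a) and (iii-a) would hold vacuously, while the conclusion would produce a fixed point. This is why Lemma 1 is proved here and not quoted.

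Finally, we compare the proofs above with the closest earlier ones and indicate what has been borrowed.

- The proof of Theorem 1 in Castellani et al. (2023) first shows that $\operatorname{fix}\widehat K$ is nonempty. It then selects continuously from $G$ and extends the selection to a convex set. These three steps call for the theorems of Kakutani and Michael and for results of Aubin and Cellina (1984) and Castellani and Giuli (2020). In our proof a single formula for $g$ replaces all three. We keep their map $\widehat K$.

- Cotrina and Zúñiga (2019, Corollary 4.2 in the arXiv version) have an argument without selections, based on a set-valued fixed point theorem and the minimizers of $f(y,\cdot)$. It requires $f$ to be continuous and $C$ to be compact. For preferences with open graph, the classical method of Shafer and Sonnenschein (1975) maximizes a distance function over the constraint set, takes the convex hull of the maximizers and applies Kakutani's theorem. Our proof of Theorem 1 uses only single-valued functions in the fixed point step.

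- Combining a finite partition of unity with Brouwer's theorem goes back to Browder (1968), and it is a standard route to the inequality of Fan (1972). Projections onto a moving convex set are also standard; see Chan and Pang (1982) and the minimal selection in Aubin and Cellina (1984). Geanakoplos (2003) replaces Kakutani's theorem by Brouwer's in other equilibrium problems. What we add is the use of the projections $s_z(y)$ as test points in Browder's argument.

- The passage from Lemma 1 to Theorem 2 is not new. It is the patching argument of Cotrina and Zúñiga (2019), who follow Cubiotti (1997); see also Castellani et al. (2018). These arguments rest on Michael's Theorem 3.1‴, and for Theorem 2 our simplification lies in the proof of Lemma 1. Michael first proves a selection theorem for closed values, then builds a countable dense family of selections, and finally sums that family with positive weights. Lemma 1 retains his idea of giving positive weight to every part of $\Phi(x)$, but needs only one limit. Selections were obtained as barycenters by Repovš et al. (1993), for closed values, by means of Milyutin maps and the zero-dimensional selection theorem; see also Valov (2011).
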